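# The Best Rate Exponent over All Admissible Kernels for Lipschitz η-Monotone Equations Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the kernel $\eta$ be strongly monotone, Lipschitz and weakly continuous in its second argument on a separable Hilbert space. First, we show that $N$ evaluations of a Lipschitz $\eta$-monotone mapping with a zero suffice to reach a residual $O(N^{-1/2})$, if operations with $\eta$ are not counted. Then, for each $\gamma\in(1/2,1)$, we construct such a kernel on $\ell^2$ for which every method has worst-case residual at least $cN^{-\gamma}$, even if it is randomized and knows the kernel completely. As $\gamma\to1$, these kernels approach $x-y$. Thus the optimal rate $N^{-1}$ of the monotone theory fails for kernels arbitrarily close to the classical one. The lower bound is applied to inexact proximal point methods with bounded step sizes and polynomially small relative errors.

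**Keywords:** inclusion problems, $\eta$-maximal monotone mapping, inexact proximal point algorithm, lower complexity bound.

## 1 Introduction

Throughout, $X$ is a separable real Hilbert space, and the problem is to solve

$$0\in M(x),\tag{1}$$

where $M$ is monotone with respect to a given kernel $\eta:X\times X\to X$.

In [12], Rockafellar established the convergence of the proximal point algorithm for the classical kernel $x-y$. Its residual after $N$ steps is $O(N^{-1/2})$ [2]. Accelerated methods attain $O(N^{-1})$, both with resolvents [6] and with evaluations of a Lipschitz mapping [15], and this order is optimal [11, 15].

In [13], Verma extended Rockafellar's theorem to $\eta$-maximal monotone mappings (see also [5]), with $\eta$ strongly monotone and weakly continuous in the second argument. His Theorem 3.2 imposes an additional inequality on the resolvent. Together with his Lemma 3.2, that inequality makes $M$ strongly monotone in the ordinary sense. It is therefore natural to ask what can be achieved from the assumptions on $\eta$ alone.

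For $\eta(x,y)=g(x)-g(y)$, with $g$ strongly monotone and Lipschitz, the substitution $z=g(x)$ restores monotonicity and the rate $N^{-1}$. Such pairs of operators are studied in [7], and other nonmonotone classes in [4]. We know of no earlier lower bound beyond $N^{-1}$ for a given kernel. The difficulty is that a kernel which is known to the method may disclose the hard instance.

We first show that the rate $N^{-1/2}$ is attainable for Lipschitz mappings and all admissible kernels (Theorem 4.1). Second, we prove the main result, that no larger exponent is valid for all these kernels (Theorem 4.2). Finally, we apply it to inexact proximal methods (Theorem 5.1).

Several ingredients come from earlier work. The upper bound adapts the contraction argument of Zarantonello [16]. The lower bound uses a chain that is revealed one coordinate at a time [9], with thresholds against randomization as in [3, 14]. Along the chain we place a shifted Grünwald matrix [8] with a reflecting end [1]. The effect of spectral corners on linear iterations is classical [10]. The new step is a resolvent estimate for all convex combinations of such chains on a tree, which allows one kernel to serve all of them.

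## 2 η-Maximal Monotonicity Framework

**Definition 2.1.** A kernel $\eta$ is *admissible*, with constants $0<t\le\tau$, if for all $x,y\in X$:

(i) $\langle x-y,\eta(x,y)\rangle\ge t\|x-y\|^2$;

(ii) $\|\eta(x,y)\|\le\tau\|x-y\|$;

(iii) $y_j\rightharpoonup y$ implies $\eta(x,y_j)\rightharpoonup\eta(x,y)$.

**Definition 2.2.** A mapping $M:X\to X$ is *$(r,\eta)$-strongly monotone* if
$$\langle M(x)-M(y),\eta(x,y)\rangle\ge r\|x-y\|^2\quad\forall x,y\in X,$$
where $r>0$. It is *$\eta$-monotone* if this holds with $r=0$. It is *$\eta$-maximal monotone* if, in addition, $I+\rho M$ is onto for every $\rho>0$.

**Definition 2.3.** An *$N$-step method* evaluates $M$ at no more than $N$ adaptively chosen points and returns a point $\hat x$. It may be randomized, and it may use $\eta$ and the constants of the problem without restriction.

**Lemma 2.1.** *If $\eta$ is admissible, then $\eta(y,\cdot)$ is onto for every $y\in X$.*

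**Proof.** Let $u\in X$ and $\Phi(z)=\eta(y,y-z)$. Take orthogonal projections $P_j$ onto increasing finite-dimensional subspaces with dense union. We have $\langle\Phi(z)-u,z\rangle\ge0$ for $\|z\|\ge\|u\|/t$. Brouwer's theorem therefore gives $z_j\in P_jX$ with $\|z_j\|\le\|u\|/t$ and $P_j\Phi(z_j)=P_ju$. By (iii), a weak sequential cluster point $z$ satisfies $\Phi(z)=u$. ∎

**Proposition 2.1.** *Let $\eta$ be admissible, and let $F:X\to X$ be $\ell$-Lipschitz and $(r,\eta)$-strongly monotone. Choose $x^{k+1}$ so that*
$$\eta(x^k,x^{k+1})=\frac r{\ell^2}F(x^k).\tag{2}$$
*Then*
$$\|F(x^{k+1})\|^2\le\Big(1-\frac{r^2}{\tau^2\ell^2}\Big)\|F(x^k)\|^2,$$
*and $x^k$ converges to the unique zero of $F$.*

**Proof.** Put $z=x^k-x^{k+1}$ and $\Delta=F(x^k)-F(x^{k+1})$. By (2), $\langle\Delta,F(x^k)\rangle\ge\ell^2\|z\|^2$, while $\|\Delta\|^2\le\ell^2\|z\|^2$. Hence
$$\|F(x^{k+1})\|^2\le\|F(x^k)\|^2-\ell^2\|z\|^2.$$
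Now use $\tau\|z\|\ge r\ell^{-2}\|F(x^k)\|$. Convergence and uniqueness follow from
$$\|x-y\|\le\frac\tau r\|F(x)-F(y)\|.\tag{3}$$
∎

Taking $F=I+\rho M-y$, we see that every Lipschitz $\eta$-monotone mapping $M:X\to X$ is $\eta$-maximal monotone. We write $J_\rho=(I+\rho M)^{-1}$.

## 3 Resolvent Estimates on a Tree

Fix $\gamma\in(1/2,1)$, and define
$$(1-\zeta)^\gamma=1-\sum_{j\ge1}c_j\zeta^j,\qquad(1-\zeta)^{-\gamma}=\sum_{j\ge0}b_j\zeta^j,\qquad\beta_h=\sum_{j<h}b_j.$$
The $c_j$ are positive and decreasing, with sum $1$. Since $b_{j+1}/b_j=1-(1-\gamma)/(j+1)$, the sequence $b$ is decreasing and log-convex, and
$$b_{a+h}/b_a\ge\exp\big(-2(1-\gamma)h/(a+1)\big).\tag{4}$$
With absolute constants, $b_j\asymp(j+1)^{\gamma-1}$, $\beta_h\asymp h^\gamma$, and $c_j\lesssim(1-\gamma)j^{-1-\gamma}$ for $j\ge2$.

Define matrices with indices $1,2,\dots$ by
$$Be_k=\sum_{j\ge1}c_je_{\max(k+1-j,1)},\qquad Ae_k=Be_k-e_{k+1}.$$
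The columns of $B$ are probability vectors, and $B(i,k)$ is nonincreasing in $k\ge i$. Apart from its first row, which is $O(k^{-\gamma})$, the matrix $A$ is Toeplitz with summable coefficients. Thus $A$ is bounded on $\ell^2$, and $\|A\|$ stays bounded as $\gamma\to1$.

For a sequence $g$, put
$$(Dg)_k=-\langle g,Ae_k\rangle=g_{k+1}-\sum_jc_jg_{\max(k+1-j,1)}.$$
For arbitrary $g$ and finitely supported $v$, inversion of the power series gives
$$g_{k+1}=g_1+\sum_{j=1}^kb_{k-j}(Dg)_j,\qquad v_i=-\sum_{j\ge0}b_j(Av)_{i+1+j}.\tag{5}$$

Let $A_n$ be the leading $n\times n$ block of $A$. Let $V=\operatorname{diag}(V_1,\dots,V_n)$, where $0<\lambda\le V_1\le\dots\le V_n$.

**Lemma 3.1.** *The inverse $G=(A_n+V)^{-1}$ exists. Let $x=Ge_k$, and put $m_i=V_ix_i$ for $i\le n$ and $m_{n+1}=x_n$. Then:*

(i) *$x_i>0$ for $k\le i\le n$, and $x_i\le0$ for $i<k$.*

(ii) *$\sum_{i\ge k}m_i\le\alpha$ and $\sum_{i<k}|m_i|\le\alpha-1$, where $\alpha$ depends only on $\gamma$, is bounded, and tends to $1$ as $\gamma\to1$.*

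**Proof.** The equation $(A_n+V)^Tg=f$ means that $Dg=Vg-f$ on $1,\dots,n$, with $g_{n+1}=0$. Let $\psi_1=1$ and $D\psi=V\psi$. By (5) and induction, $\psi$ is positive and nondecreasing. In particular $\psi_{n+1}\ne0$, so $G$ exists.

(i) Let $g$ be row $i$ of $G$, so that $f=e_i$. By (5), $g-g_1\psi$ vanishes up to index $i$ and is negative afterwards. Since $g_{n+1}=0$, we get $g_j>0$ for $j\le i$.

Suppose that $q\in(i,n]$ is the least index with $g_q>0$. Then $(Dg)_j>0$ for $j<i$, and $(Dg)_j\le0$ for $i<j<q$. For $l\ge q$, the ratios $\theta_j=b_{l-j}/b_{q-1-j}$, $j<q$, lie in $(0,1]$. By log-convexity they are nonincreasing in $j$. Hence (5) gives
$$g_{l+1}\ge\theta_ig_q+\sum_{j=q}^lb_{l-j}V_jg_j.$$
By induction $g_{n+1}>0$, a contradiction. This determines the signs in every row, and proves (i).

(ii) Extend $x$ by zero. Then $Ax=e_k-m$, so for every $g$,
$$\sum_ig_im_i=g_k+\sum_i(Dg)_ix_i.\tag{6}$$
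Taking $g=1$ gives $\sum m_i=1$. It remains to prove the first inequality.

Let $0<\delta\le1/2$ and $\alpha>0$. Define $g_i=\alpha\psi_i/\psi_k$ for $i\le k$, and continue $g$ by $(Dg)_i=\delta V_k$ for $i\ge k$. If $g_i\ge1+\delta$ for all $i\ge k$, then (6) and (i) yield $\sum_{i\ge k}m_i\le\alpha$.

To choose $\alpha$, let $a$ be the largest integer with $V_k\beta_a\le\delta$. For $j<k$ we have $0\le(Dg)_j\le V_k\alpha$. So, in the expression (5) for $g_k=\alpha$, the terms with coefficients $b_0,\dots,b_{a-1}$ contribute at most $\delta\alpha$. By log-convexity,
$$g_{k+h}\ge(1-\delta)\alpha\,\frac{b_{a+h}}{b_a}+\delta V_k\beta_h.$$
If the last term is less than $1+\delta$, then $\beta_h<2\delta^{-2}\beta_{a+1}$. This implies $h\le C_\delta(a+1)$, with $C_\delta$ depending only on $\delta$. By (4), the value
$$\alpha=\frac{1+\delta}{1-\delta}\,e^{2C_\delta(1-\gamma)}$$
is sufficient. Take the infimum over $\delta$. ∎

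Now fix $\lambda_0>0$ and assume $\lambda\le\lambda_0$. Below, $C$ depends only on $\gamma$ and $\lambda_0$, and stays bounded as $\gamma\to1$. Put
$$d=1+\lambda^{-1/\gamma},\qquad s=\frac{1+2\gamma}4\in\Big(\frac12,\gamma\Big),\qquad w(j)=\Big(1+\frac{|j|}d\Big)^s.$$
Then $1\le\lambda d^\gamma\le C$ and $w(i+j)\le w(i)w(j)$. For a matrix $Z$, let $|Z|_w=\sum_{i,k}|Z(i,k)|\,w(i-k)$.

**Lemma 3.2.** *If $|Z|_w\le1/C$, then*
$$\lambda\|(A_n+V+Z)^{-1}\|\le L_0+C|Z|_w,$$
*where $L_0$ depends only on $\gamma$ and $\lambda_0$, and $L_0\to1$ as $\gamma\to1$.*

**Proof.** *Step 1: bounds on the columns.* Let $x=Ge_k$ and $\varphi=w-1$. Since $\varphi(j)\le\min\{j/d,(j/d)^s\}$ for $j\ge0$,
$$\varphi(1)+\sum_jc_j\varphi(j)\le Cd^{-\gamma}\le C\lambda.\tag{7}$$
By Lemma 3.1, $\lambda\|x\|_1\le\|m\|_1\le C$. Use (6) with $g_i=\operatorname{sgn}(i-k)\varphi(i-k)$. Concavity gives $|g_i-g_j|\le2\varphi(i-j)$, so $|Dg|\le C\lambda$. Moreover, $g_im_i\ge0$. Therefore
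$$\sum_iw(i-k)|m_i|\le C.\tag{8}$$

Put $v_i=w(i-k)x_i$. By (8), $\|v\|_1\le Cd^\gamma$. Since $|w(i)-w(j)|\le\varphi(i-j)$, (7) and (8) also give
$$\|Av\|_1\le\sum_iw(i-k)|(Ax)_i|+C\lambda\|x\|_1\le C.$$
Thus $\|v\|_\infty\le C$ by (5).

Split the second sum in (5) into $j<a$ and $j\ge a$. The first part has $\ell^2$ norm at most $Ca^{\gamma-1/2}$, and the second has supremum norm at most $Cb_a$. Pairing with the restriction $v_E$ to any set $E$ of indices, we obtain
$$\|v_E\|^2\le C\big(a^{2\gamma-1}+b_a\|v_E\|_1\big).\tag{9}$$
The same inequality holds for $x$, because $\|Ax\|_1\le C$. Taking $a=\lfloor d\rfloor$, we arrive at
$$w(i-k)|G(i,k)|\le C,\qquad\sum_iw(i-k)^2G(i,k)^2\le Cd^{2\gamma-1}.\tag{10}$$

For any matrix $H$, the Cauchy–Schwarz inequality and $\sum_jw(j)^{-2}\le Cd$ give
$$\|H\|^2\le Cd\,\sup_k\sum_iw(i-k)^2H(i,k)^2.\tag{11}$$
Hence $\lambda\|G\|\le C$.

*Step 2: the limit $\gamma\to1$.* Fix $K\ge1$ and $\delta\in(0,1)$. Put $a=\lfloor\delta d\rfloor$, $a'=\lceil d/\delta\rceil$ and $S_i=\sum_{j>i}m_j$. For $k\le i\le n$, (5) gives $x_i=\sum_{j\ge0}b_jm_{i+1+j}$, with nonnegative terms. By (8),
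$$S_{i-1}-S_i\ge\lambda x_i\ge\lambda b_{a'}(S_i-C\delta^s).$$
It follows that $S_i\le\alpha(1+\lambda b_{a'})^{-(i-k+1)}+C\delta^s$, and hence
$$x_i\le\alpha b_a(1+\lambda b_{a'})^{-(i-k+1)}+C\delta^sb_a+\sum_{j<a}b_jm_{i+1+j}.$$

The first term defines a convolution matrix of norm at most $\alpha b_a/(\lambda b_{a'})$. On $k\le i\le k+Kd$, the other two terms have $\ell^2$ norm at most
$$C\big(\delta^{s+\gamma-1}K^{1/2}+\delta^{\gamma-1/2}\big)d^{\gamma-1/2}.$$
On $i<k$, (9) and Lemma 3.1(ii) bound the $\ell^2$ norm of $x$ by
$$C\big(\delta^{2\gamma-1}+\delta^{\gamma-1}(\alpha-1)\big)^{1/2}d^{\gamma-1/2}.$$

A matrix supported on $|i-k|\le Kd$ has norm at most $(3Kd)^{1/2}$ times its largest column norm. The part of $|G|$ outside this band has norm at most $CK^{1/2-s}d^\gamma$, by (10) and the argument for (11). Finally, $b_a/b_{a'}\le\exp(4(1-\gamma)/\delta^2)$ by (4).

Let $\gamma\to1$, then $\delta\to0$, and then $K\to\infty$. This shows that $\lambda\|G\|\le1+o(1)$, uniformly in $n$, $V$ and $\lambda\le\lambda_0$.

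*Step 3: perturbation.* The matrix norm $[Y]=\sup_k\sum_iw(i-k)|Y(i,k)|$ is submultiplicative, and $[ZG]\le C|Z|_w$ by (10). The Neumann series therefore gives $(A_n+V+Z)^{-1}=G+GY$, with $[Y]\le C|Z|_w$. By Minkowski's inequality, (10) and (11), $\|GY\|\le C|Z|_wd^\gamma$. ∎

Consider a finite rooted tree whose root has depth $1$, and the Euclidean space with orthonormal basis $(e_u)$ indexed by its nodes. Let $\Lambda>0$. For a node $v$ with path $v_1,\dots,v_k=v$ from the root, define
$$T_ve_{v_i}=\sum_{j\le i+1}A(j,i)e_{v_j}\quad(i<k),\qquad T_ve_u=\Lambda e_u\quad\text{for all other }u.$$

**Proposition 3.1.** *There are $\Lambda$ and $L$, depending only on $\gamma$, such that for every tree and every $T\in\operatorname{conv}\{T_v\}$,*
$$\|(T+\lambda I)^{-1}\|\le L/\lambda\quad\forall\lambda>0.$$
*They can be chosen so that $L\to1$ as $\gamma\to1$.*

**Proof.** Write $T=\sum\pi_vT_v$. Let $P(u)$ be the total weight of the strict descendants of $u$, and let $Q(u)=P(u)+\pi_u$. If $u$ has path $u_1,\dots,u_k=u$, then
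$$Te_u=(1-P(u))\Lambda e_u+P(u)\sum_{j\le k}B(j,k)e_{u_j}-\sum_{u'\text{ child of }u}Q(u')e_{u'}.$$
The first term defines a nonnegative diagonal matrix. The remaining matrix has operator norm at most $\|A\|$ on $\ell^2$ and at most $2$ on $\ell^1$. Thus, for $\lambda\ge\lambda_0>\|A\|$,
$$\lambda\|(T+\lambda I)^{-1}\|\le\frac{\lambda_0}{\lambda_0-\|A\|}.\tag{12}$$

Let $\lambda\le\lambda_0$, and take $\Lambda=\varepsilon^{-2}$ with $\varepsilon>0$ small. The nodes with $P(u)>1-\varepsilon$ form a path $u_1,\dots,u_p$ starting at the root, possibly empty. Put $P_i=P(u_i)$ and $P_{p+1}=0$. Split $T$ into blocks, with index 1 for this path and index 2 for the other nodes.

The diagonal part of $W=T_{22}+\lambda I$ is at least $1/\varepsilon$. Hence $W^{-1}$ has norm at most $2\varepsilon$ on both $\ell^1$ and $\ell^2$. This settles the case of an empty path.

Otherwise,
$$T_{11}+\lambda I=(A_p+V+Z_0)\operatorname{diag}(P_i),\qquad V_i=\frac{\lambda+(1-P_i)\Lambda}{P_i}.$$
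The $V_i$ are nondecreasing and at least $\lambda$. The only nonzero entries of $Z_0$ are
$$Z_0(i+1,i)=1-\frac{Q(u_{i+1})}{P_i}\in[0,\,2(P_i-P_{i+1})],\qquad i<p.$$
Consequently $|Z_0|_w\le C\varepsilon$.

Column $i$ of $T_{21}$ has $\ell^1$ norm at most $P_i-P_{i+1}$. It is supported on nodes whose last ancestor on the path is $u_i$, and $W^{-1}$ preserves vectors supported on those nodes. For each such node, the corresponding column of $T_{12}$ is bounded entrywise by $B(\cdot,i)$. Therefore column $i$ of $T_{12}W^{-1}T_{21}$ is bounded in absolute value by
$$2\varepsilon(P_i-P_{i+1})B(\cdot,i).$$
By (7), $\sum_jB(j,i)w(i-j)\le C$. It follows that the Schur complement has the form
$$\Sigma=T_{11}+\lambda I-T_{12}W^{-1}T_{21}=(A_p+V+Z)\operatorname{diag}(P_i),\qquad|Z|_w\le C\varepsilon.$$

Lemma 3.2 applies to $\Sigma$. Since $\|T_{12}\|,\|T_{21}\|\le\|A\|$, block inversion gives
$$\lambda\|(T+\lambda I)^{-1}\|\le\lambda(1+C\varepsilon)\|\Sigma^{-1}\|+2\lambda\varepsilon\le(1+C\varepsilon)(L_0+C\varepsilon)+C\varepsilon.$$
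With (12), this proves the estimate. To bring $L$ close to $1$, choose first $\lambda_0$ large, then $\varepsilon$ small, and then $\gamma$ close to $1$. ∎

## 4 η-Inclusion Problems

**Theorem 4.1.** *Let $\eta$ be admissible and $\kappa=\tau/t$. For every $N\ge1$ there is a deterministic $N$-step method with the following property. If $M:X\to X$ is $\ell$-Lipschitz and $\eta$-monotone, and has a zero $x^*$ with $\|x^*-x^0\|\le R$, then*
$$\|M(\hat x)\|\le28\,\kappa^2\sqrt{\log(5\kappa)}\;\frac{\ell R}{\sqrt N}.$$

**Proof.** Put $\mu_i=2^{-i}\ell$ and $F_i=M+\mu_i(I-x^0)$. This mapping is $2\ell$-Lipschitz and $(\mu_it,\eta)$-strongly monotone. We construct points $y_i$ with $\|F_i(y_i)\|\le\mu_iR$, beginning with $y_0=x^0$.

Since $\|F_i(x^*)\|\le\mu_iR$, (3) gives $\|y_i-x^0\|\le3\kappa R$. Thus
$$\|M(y_i)\|\le4\kappa\mu_iR,\qquad\|F_{i+1}(y_i)\|\le5\kappa\mu_{i+1}R.$$
By Proposition 2.1, $\lceil8\kappa^24^{i+1}\log(5\kappa)\rceil$ steps of (2) for $F_{i+1}$ produce $y_{i+1}$.

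Reaching $y_i$ therefore requires at most $K4^i$ evaluations, where $K=12\kappa^2\log(5\kappa)$. Return $y_i$ for the largest $i\ge0$ with $K4^i\le N$, or $y_0$ if there is none. In either case $2^{-i}\le2\sqrt{K/N}$. ∎

**Theorem 4.2.** *Let $X=\ell^2$ and $\gamma\in(1/2,1)$. There exist $c>0$ and a continuous admissible kernel $\eta$, with $\tau=1$, such that the following conclusions hold:*

(i) *$\eta(x,y)=h(x-y)$, where $h(az)=ah(z)$ for all real $a$.*

(ii) *Let $N\ge1$, $\ell,R>0$ and $x^0\in X$. For every $N$-step method there is an $\ell$-Lipschitz $\eta$-maximal monotone mapping $M:X\to X$, with a zero within distance $R$ of $x^0$, for which*
$$\|M(\hat x)\|\ge c\,\ell R\,N^{-\gamma}$$
*with probability at least $1/2$.*

(iii) *The kernels can be chosen so that $t\to1$ as $\gamma\to1$. Also, $\|\eta(x,y)-(x-y)\|\le\sqrt{1-t}\,\|x-y\|$.*

**Proof.** *Step 1: parameters.* Take $\Lambda$ and $L$ from Proposition 3.1, and put $t=L^{-2}$. For each $N$, set
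$$n=2N+1,\qquad\mu=\frac1{2\beta_n},\qquad r=\frac{\mu t}4,\qquad\vartheta=\frac r{80n(\Lambda+2)}.$$
Choose $\vartheta_0>0$ with $\log(\vartheta/\vartheta_0)>1/\vartheta$. There is then a nondecreasing $C^1$ function $\chi$ such that
$$\chi=0\text{ on }[0,\vartheta_0],\qquad\chi=1\text{ on }[\vartheta,\infty),\qquad a\chi'(a)\le\vartheta.$$
Take the complete $q$-ary tree of depth $n$, where $q\ge2n^2\vartheta_0^{-2}$, and let $X_N$ be its Euclidean space. Identify $X$ with $\bigoplus_NX_N$.

*Step 2: the kernel.* For $z\in X_N$, let $h_N(z)$ be the projection of $z$ onto the cone
$$K(z)=\{p\in X_N:\langle p,(T_v+\tfrac\mu2I)z\rangle\ge0\text{ for every node }v\}.$$
The norm of this projection is the distance from $z$ to the polar cone. Hence, by Proposition 3.1,
$$\|h_N(z)\|=\inf\big\{\|z+a(T+\tfrac\mu2I)z\|:a\ge0,\ T\in\operatorname{conv}\{T_v\}\big\}\ge\|z\|/L.$$
Thus $\langle h_N(z),z\rangle=\|h_N(z)\|^2\ge t\|z\|^2$ and $\|h_N(z)\|\le\|z\|$. The definition also gives $h_N(az)=ah_N(z)$.

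For $z\ne0$, the same construction with $0$ in place of $\mu/2$ gives a vector that satisfies all the inequalities defining $K(z)$ strictly. So $K(z)$ and $h_N(z)$ depend continuously on $z\neq0$. Continuity of $h_N$ at $0$ follows from its norm bound.

Put $h=\bigoplus_Nh_N$ and $\eta(x,y)=h(x-y)$. The blocks are finite-dimensional and $\|h_N(z)\|\le\|z\|$, so $h$ is continuous and weakly sequentially continuous. Hence $\eta$ is admissible, and (i) and (iii) hold.

*Step 3: the mappings.* Fix $N$ and a path $\sigma=(\sigma_1,\dots,\sigma_n)$ from the root to a leaf. For $x\in X_N$, put
$$\xi_i=x_{\sigma_i},\qquad s_i(x)=\frac{\max_{j\ge i}|\xi_j|}{1+\|x\|},\qquad f=\frac1{\sqrt N}\sum_{i\le N}e_{\sigma_i}.$$
Define
$$M(x)=(\Lambda+\mu)x-f+\sum_{i<n}\chi(s_i(x))\,\xi_i\Big(\sum_{j\le i+1}A(j,i)e_{\sigma_j}-\Lambda e_{\sigma_i}\Big).\tag{13}$$
On the other blocks, let $M$ be the identity. Those blocks carry no information about $\sigma$ and cannot reduce the residual.

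Write $\chi_i=\chi(s_i(x))$ for $1\le i<n$, and put $\chi_0=1$ and $\chi_n=0$. These numbers are nonincreasing. If they are held fixed, the linear part of (13) is
$$\mu I+\sum_{k=1}^n(\chi_{k-1}-\chi_k)T_{\sigma_k}.$$
Along a segment with velocity $z$ we have, almost everywhere, $|\dot s_i|\le2\|z\|/(1+\|x\|)$. Hence $|\xi_i\dot\chi_i|\le2\vartheta\|z\|$. Integration gives, for $z=x-y$,
$$M(x)-M(y)=(T+\mu I)z+e,\qquad T\in\operatorname{conv}\{T_v\},\quad\|e\|\le2n(\Lambda+2)\vartheta\|z\|\le r\|z\|.$$

Since $h_N(z)\in K(z)$,
$$\langle M(x)-M(y),\eta(x,y)\rangle\ge\big(\tfrac{\mu t}2-r\big)\|z\|^2=r\|z\|^2.$$
Also, $M$ is Lipschitz with constant $\ell_0=\Lambda+\|A\|+1$. By Proposition 2.1, it is $\eta$-maximal monotone and has a zero. As $\|M(0)\|=1$, (3) shows that this zero has norm at most $1/r$.

*Step 4: the residual.* We claim that
$$s_n(x)\le\vartheta_0\quad\Longrightarrow\quad\|M(x)\|\ge1/4.\tag{14}$$
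We may assume $\|M(x)\|\le1$, so that $\|x\|\le2/r$. Put $\tilde\xi_i=\chi_i\xi_i$. Then $\tilde\xi_n=0$, and $|\xi_i-\tilde\xi_i|\le\vartheta(1+2/r)$ for all $i$. The coordinates of $M(x)$ along $\sigma$ are
$$(A+\mu I)\tilde\xi+(\Lambda+\mu)(\xi-\tilde\xi)-f.$$

Let $\psi_1=1$ and $D\psi=\mu\psi$. By (5) and the choice of $\mu$, we have $1\le\psi_i\le2$ for $i\le n$. Moreover, $\langle\psi,(A+\mu I)\tilde\xi\rangle=0$. Pairing with $\psi$ gives
$$2\sqrt n\,\|M(x)\|\ge\sqrt N-2n(\Lambda+1)\vartheta(1+2/r)\ge\sqrt N-0.06.$$
Since $n\le3N$, (14) follows.

*Step 5: the information available to a method.* If $j>N$ and $s_j(x)\le\vartheta_0$, then $M(x)$ is unchanged when the sum over $i$ in (13), and the maxima defining $s_i$, are restricted to indices below $j$. This truncated expression depends only on $x$ and $\sigma_j$.

Choose $\sigma$ uniformly at random, and fix the random choices of the method. We may assume that it makes exactly $N$ evaluations. Answer the $k$-th evaluation with the truncated expression for $j=N+k$. Let $y^1,\dots,y^N$ be the resulting queries and $y^{N+1}$ the output, all projected onto $X_N$. Then $y^k$ depends only on $\sigma_{N+k-1}$.

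Given this node, each $\sigma_j$ with $j\ge N+k$ is uniformly distributed over at least $q$ nodes. At most $\vartheta_0^{-2}$ coordinates of $y^k$ exceed $\vartheta_0(1+\|y^k\|)$ in absolute value. So, with probability at least $1-n^2/(q\vartheta_0^2)\ge1/2$,
$$s_{N+k}(y^k)\le\vartheta_0\qquad(k=1,\dots,N+1).$$
On this event all answers are true values of $M$, and (14) applies to the output. By averaging, there is a fixed $\sigma$ for which $\|M(\hat x)\|\ge1/4$ with probability at least $1/2$.

Finally, apply this argument to the rescaled mappings
$$x\mapsto\frac{\ell Rr}{\ell_0}\,M\Big(\frac{x-x^0}{Rr}\Big).$$
They are $\eta$-maximal monotone by (i), they are $\ell$-Lipschitz, and their zeros lie within distance $R$ of $x^0$. The residual bound becomes $\ell Rr/(4\ell_0)$. Since $r=t/(8\beta_n)$ and $\beta_n\asymp N^\gamma$, this proves (ii). ∎

**Remark 4.1.** The mappings (13) are $(r,\eta)$-strongly monotone with $\ell_0/r\asymp N^\gamma$. Reducing their initial residual by a fixed factor greater than $4$ therefore takes at least a constant times $(\ell_0/r)^{1/\gamma}$ evaluations. Proposition 2.1 needs $O((\ell_0/r)^2)$. So its exponent $2$ cannot be lowered for all admissible kernels either.

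## 5 Application to the Inexact Proximal Point Algorithm

Fix $\rho_0,p>0$. An *inexact proximal method of length $N$* makes $N$ adaptive calls and then returns $\hat x$. In each call it selects $y\in X$ and $0<\rho\le\rho_0/\ell$, and receives a point $x$ with
$$\|x-J_\rho(y)\|\le N^{-p}\|y-J_\rho(y)\|.\tag{15}$$
It may use $\eta$ freely. Relaxation, inertia and anchoring are all allowed.

**Theorem 5.1.** *Let $\gamma$ and $\eta$ be as in Theorem 4.2. There is $c'>0$, depending only on $\gamma$, $\rho_0$ and $p$, with the following property. For every deterministic inexact proximal method of length $N$, there are an $\ell$-Lipschitz $\eta$-maximal monotone mapping $M$, with a zero within distance $R$ of $x^0$, and answers satisfying (15), such that*
$$\|M(\hat x)\|\ge c'\ell R\,\big(N\log(N+1)\big)^{-\gamma}.$$

**Proof.** The mapping $F=I+\rho M-y$ is $(1+\rho_0)$-Lipschitz and $(t,\eta)$-strongly monotone, and its zero is $J_\rho(y)$. Start (2) at $y$. By Proposition 2.1 and (3), inequality (15) holds after $O(\log(N+1))$ evaluations of $M$. With these answers, the proximal method becomes an $O(N\log(N+1))$-step method, and Theorem 4.2 applies. ∎

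Consequently, no extension of the theorem in [13] to all admissible kernels can give such methods a residual rate $N^{-\gamma}$ with $\gamma>1/2$, even for single-valued Lipschitz mappings.

The kernel in Theorem 4.2 depends on $\gamma$. We have not determined the best exponent for a prescribed ratio $\tau/t>1$. We also make no claim that the upper bound extends to multivalued mappings.

## References

1. B. Baeumer, M. Kovács, M. M. Meerschaert, H. Sankaranarayanan: Boundary Conditions for Fractional Diffusion, *Journal of Computational and Applied Mathematics* 336 (2018) 408-424.
2. H. Brézis, P.-L. Lions: Produits Infinis de Résolvantes, *Israel Journal of Mathematics* 29 (1978) 329-345.
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: Lower Bounds for Finding Stationary Points I, *Mathematical Programming* 184 (2020) 71-120.
4. B. Evens, P. Pas, P. Latafat, P. Patrinos: Convergence of the Preconditioned Proximal Point Method and Douglas-Rachford Splitting in the Absence of Monotonicity, arXiv:2305.03605. (2023)
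5. N. J. Huang, Y. P. Fang: A New Class of General Variational Inclusions Involving Maximal η-monotone Mappings, *Publicationes Mathematicae Debrecen* 62 (2003) 83-98.
6. D. Kim: Accelerated Proximal Point Method for Maximally Monotone Operators, *Mathematical Programming* 190 (2021) 57-87.
7. B. K. Le, M. N. Dao, M. Théra: Solving Non-Monotone Inclusions Using Monotonicity of Pairs of Operators, arXiv:2501.13637. (2025)
8. M. M. Meerschaert, C. Tadjeran: Finite Difference Approximations for Fractional Advection-Dispersion Flow Equations, *Journal of Computational and Applied Mathematics* 172 (2004) 65-77.
9. A. S. Nemirovski, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York. (1983)
10. O. Nevanlinna: *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel. (1993)
11. J. Park, E. K. Ryu: Exact Optimal Accelerated Complexity for Fixed-Point Iterations, *Proceedings of the 39th International Conference on Machine Learning*. (2022)
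12. R. T. Rockafellar: Monotone Operators and the Proximal Point Algorithm, *SIAM Journal on Control and Optimization* 14 (1976) 877-898.
13. R. U. Verma: General Inexact Proximal Point Algorithm and η-Maximal Monotonicity Models with Application to Minimization, *International Journal of Optimization: Theory, Methods and Applications* 1 (2009) (3) 266-278.
14. B. Woodworth, N. Srebro: Tight Complexity Bounds for Optimizing Composite Objectives, *Advances in Neural Information Processing Systems* 29. (2016)
15. T. Yoon, E. K. Ryu: Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm, *Proceedings of the 38th International Conference on Machine Learning*. (2021)
16. E. H. Zarantonello: *Solving Functional Equations by Contractive Averaging*, Technical Report 160, Mathematics Research Center, Madison. (1960)
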